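# Limits of Policy Reuse: Exact Throughput Bounds for Deterministic Modules and Their Failure under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In regularized inverse soft-Q learning, the policy fitted inside a subgraph depends on its throughput, the mass entering it. CoRoute bounds the effect of a throughput change by the mean path exposure and shows that this is sharp for the fitting loss. We determine the sharp bounds for the distribution of paths. For tabular fits to fixed counts in deterministic modules with $n$ decision states, the worst-case total variation between throughputs $z_0$ and $z$ is exactly $\min\{1,n|z-z_0|/\max(z,z_0)\}$. With unit exposures and $m$ internal states, the worst-case KL divergence is exactly $m(z/z_0-1-\log(z/z_0))$. Neither value involves mean path length or regularization strength. The first rests on a global error bound in terms of the objective's gradient, which also covers count changes and inexact caches. Determinism is essential. We construct acyclic modules with $6N+2$ states, widely varying exposures and arbitrarily small transition noise that need $\Omega(2^N)$ cached policies on a narrow throughput interval. With the noise removed, one policy suffices.

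## 1 Introduction

Inverse reinforcement learning from incomplete trajectories solves a sequence of similar policy-fitting problems. CoRoute (Anonymous, 2026) stores the policy fitted inside a *module*, a subgraph with one entry and one exit, and tests whether it can be kept. A single quantity certifies both the fitting loss and the divergence between the old and new path distributions. When only the throughput changes, that quantity is at most a multiple of the mean path exposure, such as expected distance. A module with one heavily used loop shows that the loss bound is sharp.

The same example leaves the guarantee on paths unsettled. As the loop is used more, the certificate diverges while the path divergence stays bounded. On the instance reported for CoRoute, the certificate exceeds $2.5\times10^6$, although the two path KL divergences sum to at most $2.25$. A more complicated module might still be as unstable as the certificate allows. We ask: *How far can a throughput change move the fitted path distribution, and how many policies must a cache hold?*

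We answer the first question exactly for deterministic modules. The key step compares two action-value functions at a threshold. Across any threshold, the total disagreement between their policies is at most the norm of the gradient. Choosing one threshold per state bounds the error at that state over all visits to it.

Our contributions are:

- **Main result: exact worst cases.** For deterministic modules with fixed counts, we determine the supremum of total variation for each number of decision states. For unit exposures, we determine the supremum of KL for each number of internal states (Section 4). The first formula gives the worst-case cache size for accuracy $\varepsilon$, up to rounding and a factor $1+O(\varepsilon)$ (Section 5).
- **A supporting certificate with optimal constant.** Under deterministic transitions, total variation from a stationary point is at most $n$ times the gradient's $\ell_1$ norm per episode. This holds for any differentiable concave reward transformation (Section 3).
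- **Lower bounds for stochastic transitions.** With noise, path KL can grow linearly in mean exposure. Cache size can be exponential in the number of states, even without cycles (Section 6).

The appendices contain the proofs.

## 2 Problem Setup: Fitted Path Laws and Caches

### 2.1 Policies and the frozen objective

Consider a finite directed multigraph in which every state can reach a goal $t$ with no outgoing edges. An edge $e$ is an action leading from $s_e$ to $t_e$. Transitions are deterministic until Section 6. A *decision state* has at least two actions, and $n$ denotes the number of decision states. For finite action values $Q$, put $V_Q(t)=0$ and

$$V_Q(v)=\log\sum_{e:s_e=v}e^{Q(e)},\qquad \pi_Q(e)=e^{Q(e)-V_Q(s_e)},\qquad r_Q(e)=Q(e)-V_Q(t_e).$$

Origin masses $b_v\ge0$ on the nonterminal states have total $B>0$. The policy $\pi_Q$ has full support, so it reaches $t$ in finite expected time. Let $P_Q$ be its law on complete paths, with origin drawn from $b/B$.

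Given counts $c_e>0$ and differentiable concave functions $\phi_e:\mathbb R\to\mathbb R$, the undiscounted inverse soft-Q objective (Garg et al., 2021) is

$$L(Q)=\sum_e c_e\phi_e(r_Q(e))-\sum_v b_vV_Q(v).\tag{1}$$

Except in Theorem 3.1, we use CoRoute's choice $\phi_e(r)=k_e(1-e^{-r/k_e})$. Here $k_e=\ell_e/\lambda$, with exposure $\ell_e>0$ and regularization strength $\lambda>0$.

### 2.2 Modules, throughput and caches

A module has an entry $s$ with no incoming edges, from which every state is reachable. Its only origin mass is the throughput $z>0$ at $s$. Let $\mathcal F_z$ be the set of nonnegative $s$–$t$ flows of value $z$. For an edge vector $f$, write $f_v=\sum_{e:s_e=v}f_e$. Maximizing (1) over tabular $Q$ corresponds to minimizing

$$J_c(f)=\sum_e k_eD_{\rm g}(f_e\|c_e)+\sum_e f_e\log\frac{f_e}{f_{s_e}}\quad\text{over }\mathcal F_z,\tag{2}$$

where $D_{\rm g}(x\|y)=x\log(x/y)-x+y$. The minimizer $f(z)$ is unique and positive (Lemma A.1). Let $P_z$ be the path law of the policy $f_e(z)/f_{s_e}(z)$. Its mean exposure is $\bar\ell(z)=\sum_e\ell_ef_e(z)/z$.

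Define $\mathsf d(x)=x-1-\log x$. For fixed counts, CoRoute's Theorem 4.1 and the proof of its Corollary 5.1 give

$$\mathrm{KL}(P_{z_0}\|P_z)+\mathrm{KL}(P_z\|P_{z_0})\le\frac{\bar\ell(z_0)}{\lambda}\,\mathsf d(z_0/z).\tag{3}$$

Write $\mathrm{TV}$ for half the $\ell_1$ distance. For an interval $I$, the *cache size* $\mathcal N(\varepsilon,I)$ is the least number of path laws such that every $P_z$, $z\in I$, is within total variation $\varepsilon$ of one of them. The stored laws need not be Markov.

Counts are *balanced* if they form an $s$–$t$ flow, as completed demonstrations do. Our upper bounds do not require balance, and all our lower bounds hold with it.

## 3 From a Gradient to Complete-Path Accuracy

The gradient of (1) can be computed in time linear in the number of edges:

$$\nabla L(Q)_e=g_e-\pi_Q(e)\,\bar g_{s_e},\qquad g_e=c_e\phi_e'(r_Q(e)),\qquad \bar g_v=b_v+\sum_{e:t_e=v}g_e.\tag{4}$$

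For a vector $\xi$ with positive and negative parts $\xi^\pm$, let $\|\xi\|_\pm=\max(\|\xi^+\|_1,\|\xi^-\|_1)\le\|\xi\|_1$.

**Theorem 3.1 (A gradient certificate).** *Let transitions be deterministic and each $\phi_e$ be differentiable and concave. Let $Q^*$ be a finite stationary point of (1), and let $f_v/B$ be its expected number of visits to $v$. Then every finite $Q$ and every nonterminal state $v$ satisfy*

$$f_v\,\mathrm{TV}\big(\pi_Q(\cdot\mid v),\pi_{Q^*}(\cdot\mid v)\big)\le\|\nabla L(Q)\|_\pm .\tag{5}$$

*Consequently*

$$\boxed{\mathrm{TV}(P_Q,P_{Q^*})\le\frac nB\,\|\nabla L(Q)\|_\pm .}\tag{6}$$

The bound needs no feasible flow, no curvature constant and no proximity of $Q$ to $Q^*$. Theorem 4.1 shows that the factor $n$ is optimal.

**Reuse under joint changes.** To test any positive cached policy $\pi_0$, evaluate the new objective's gradient at $Q(e)=\log\pi_0(e)+h(s_e)$. As in CoRoute, the state values $h$ can be chosen freely without changing the policy.

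Suppose the cache is the exact fit $f^0$ for $(c,z_0)$ and the new problem is $(c',z)$. At the old action values, (4) becomes

$$\xi_e=u_e-\pi_0(e)\Big[(z-z_0)\mathbf 1\{s_e=s\}+\sum_{e':t_{e'}=s_e}u_{e'}\Big],\qquad u_e=f^0_e\Big(\frac{c'_e}{c_e}-1\Big).\tag{7}$$

For example, take CoRoute's unit-exposure module with edges $s\to v$, $v\to v$ and $v\to t$, and loop flow $M$ at $z_0=1$. Change the throughput to $z$ and multiply the loop count by $1+\beta$. Equations (6) and (7) bound total variation by $(|z-1|+|\beta|)/z$ for every $M$. CoRoute's certificate contains the loop term $(M/\lambda)\,\mathsf d((1+\beta)/z)$ for every $h$. It therefore diverges with $M$ unless $z=1+\beta$.

**Why the bound works.** Think of $Q-Q^*$ and $V_Q-V_{Q^*}$ as heights. By concavity, the change in $g_e$ is a current that runs uphill. We truncate this current at a chosen height. The truncated current cannot decrease along an edge or where edges merge. Where actions split, it increases by an amount that measures policy disagreement. Only the gradient can absorb these increases.

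## 4 Main Result: The Exact Cost of a Throughput Change

Counts are now fixed while throughput varies. The suprema below range over deterministic modules, possibly cyclic, and their positive counts.

### 4.1 Total variation

**Theorem 4.1 (Exact worst-case total variation).** *Fix $n\ge1$ and $\lambda,z_0,z>0$. Over modules with $n$ decision states and arbitrary positive exposures,*

$$\boxed{\sup\ \mathrm{TV}(P_{z_0},P_z)=\min\Big\{1,\ \frac{n\,|z-z_0|}{\max(z,z_0)}\Big\}.}\tag{8}$$

*The supremum is approached by acyclic modules with balanced counts. These can be chosen either with at most three edges per path or with unit exposures.*

The extremal module has $n-1$ neighboring routes whose first and last edges have large exposure. The fit holds the flow on those edges almost constant. Extra mass enters the end of the first route and displaces its traffic to the second route, which displaces the traffic there, and so on. Each unit of extra mass thus changes $n$ units of path flow.

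### 4.2 KL divergence

For KL, the mean exposure in (3) can be replaced by a length that ignores repeated visits. With $\ell_{\min}=\min_e\ell_e$, define

$$H=\max_{\tau\text{ a simple }s\text{–}t\text{ path}}\ \sum_{e\in\tau}\frac{\ell_e+\lambda}{\ell_{\min}+\lambda}\;-\;1 .$$

If exposures are equal, $H$ is at most the number of internal states, meaning states other than $s$ and $t$.

**Theorem 4.2 (Exact worst-case KL).** *Every deterministic module satisfies*

$$\mathrm{KL}(P_{z_0}\|P_z)\le H\,\mathsf d(z/z_0)\qquad\text{for all }z_0,z>0.\tag{9}$$

*For fixed $m\ge1$ and $\lambda,z_0,z>0$, over unit-exposure modules with $m$ internal states,*

$$\boxed{\sup\ \mathrm{KL}(P_{z_0}\|P_z)=m\,\mathsf d(z/z_0).}\tag{10}$$

The right side of (10) is the divergence between two samples of $m$ exponential variables with rates $z_0$ and $z$. It is approached by $m$ copies of CoRoute's loop in series, so no arrangement of cycles on $m$ states is worse. For one loop and $z/z_0=4$, the two directions sum to at most $\mathsf d(4)+\mathsf d(1/4)=2.25$, the value quoted in Section 1.

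Some dependence on exposures is necessary in (9). In the family used for Theorem 4.1, both KL divergences tend to infinity on a fixed four-state graph.

## 5 Consequences for Cache Size

**Corollary 5.1 (Worst-case cache size).** *Fix $n\ge1$, $\lambda>0$, $R>1$ and $0<\varepsilon<1/2$. Over deterministic modules with fixed counts, $n$ decision states, arbitrary exposures and any number of actions,*

$$\Big\lceil\frac{n\log R}{-\log(1-2\varepsilon)}\Big\rceil\ \le\ \max\ \mathcal N(\varepsilon,[1,R])\ \le\ \Big\lceil\frac{n\log R}{2\varepsilon}\Big\rceil .$$

The upper bound stores fits on a geometric grid of throughputs. This grid can be chosen knowing only $n$, $R$ and $\varepsilon$. In the worst case, adapting the cache to the module saves only a factor $1+O(\varepsilon)$, apart from rounding.

**Count changes behave differently.** A small relative change in counts gives no guarantee of this kind. Give the loop state two self-loops of unit exposure, and change their counts from $(M,M)$ to $(M,(1+\beta)M)$. By Lemma A.1, the ratio of loop probabilities moves from $1$ to $(1+\beta)^{1/(1+\lambda)}$, and each loop flow exceeds $M$. For any fixed $\beta>0$, the law of large numbers then sends total variation to one as $M\to\infty$.

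## 6 Lower Bounds under Stochastic Transitions

CoRoute names stochastic dynamics as a direction for extension. In a *stochastic module*, action $e$ has a successor law $p_e$, and the set $\mathcal F_z$ is defined by

$$f_v=z\mathbf 1\{v=s\}+\sum_ef_e\,p_e(v)\qquad(v\ne t).$$

Reachability and acyclicity refer to transitions of positive probability. The fit still minimizes (2), which corresponds to replacing $V_Q(t_e)$ by its expectation. Paths record states and actions.

First, the linear dependence on mean exposure in (3) becomes necessary.

**Proposition 6.1 (Mean exposure is needed).** *Fix $\lambda>0$ and $z\ne z_0$. There are a constant $C>0$ and three-state stochastic modules, with unit exposures and arbitrarily large $\bar\ell(z_0)$, for which $\mathrm{KL}(P_{z_0}\|P_z)=C(\bar\ell(z_0)-1)$.*

That example uses long paths. The next has short paths and almost deterministic transitions.

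**Theorem 6.2 (Exponential cache size under small noise).** *Fix $N\ge1$, $\lambda>0$ and $0<\delta<1/2$. Put $\eta=\delta/(4N)$ and $I=[1,1+\eta^2]$. There is an acyclic stochastic module with $6N+2$ states, at most two actions per state, integer exposures and balanced counts, such that:*

1. *Every action has a successor of probability at least $1-\eta$.*
2. *There are throughputs $z_\omega\in I$ and disjoint path events $E_\omega$, indexed by $\omega\in\{0,1\}^N$, with $P_{z_\omega}(E_\omega)\ge1-\delta$. For $0<\varepsilon<1-\delta$,*
$$\boxed{\mathcal N(\varepsilon,I)\ge(1-\delta-\varepsilon)\,2^N.}$$
3. *If each action is made to lead to its likely successor with certainty, the resulting module has $\mathcal N(\delta,I)=1$.*

Up to a logarithmic factor, the exponent is optimal for acyclic modules with two actions per state. Rounding each decision probability to a grid of mesh $\varepsilon/n$ covers all their policies with at most $(2+n/\varepsilon)^n$ laws (Lemma A.2).

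**Why the construction works.** Suppose a shortfall on a high-exposure edge can be filled only through a transition of probability $p$. The fit then redirects $1/p$ times the shortfall. Noise therefore amplifies small changes in flow. We alternate such amplifiers with stages that fold two intervals of flow onto one. Each pair of stages turns one more digit of the throughput into a choice made by almost every trajectory.

## 7 Related Work

**Inverse learning and reuse.** The objective is that of IQ-Learn (Garg et al., 2021). The module problem, the policy-preserving potentials and the one-loop example come from CoRoute (Anonymous, 2026), which also notes that path KL is bounded in that example. Other stability bounds for entropic problems involve the size of the cost change (Eckstein & Nutz, 2022), or a Hessian and a bound on cumulative advantages (Schlaginhaufen & Kamgarpour, 2026). The constant in (6) is only the number of decision states.

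**Network sensitivity.** The closest result is due to Englert et al. (2010). For single-commodity Wardrop equilibria, they show that no edge flow changes by more than the demand does, although every path in use may change. Our example for Theorem 4.1 adapts their displacement idea and the Braess graphs of Roughgarden (2006). Their model has separable costs and no policy entropy, and its path flows need not be unique. We handle the nonseparable entropy in (2) and obtain the exact constant for the law of complete walks.

Inequality (5) is an analogue of the no-gain property of resistor networks (Willson, 1975). The proof of (9) borrows the test-flow argument of Thomson's principle (Doyle & Snell, 1984). Fosgerau & Sørensen (2026) develop the circuit analogy for route choice, with Lipschitz bounds that depend on strong convexity. Li et al. (2019) compare the local cost sensitivity of stochastic and deterministic congestion games.

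**Long parametric paths.** Exponentially many breakpoints occur in parametric linear programs (Murty, 1980), Lasso paths (Mairal & Yu, 2012) and deterministic Wardrop equilibria (Klimm & Warode, 2019). Repeated folding is also a familiar device (Telgarsky, 2016). Theorem 6.2 asks for more than distinct supports: the path laws are almost disjoint within a narrow range of throughput. Corollary 5.1 shows that deterministic modules cannot achieve this.

## 8 Discussion and Conclusion

For throughput changes in deterministic modules, CoRoute's path guarantee can be freed from mean exposure. Equations (8) and (10) are the best possible bounds in their parameters. Neither survives stochastic transitions.

These results concern path laws of unrestricted tabular fits. They leave CoRoute's sharp loss bound unchanged. The gradient certificate can be far stronger than CoRoute's, but we do not claim that it always is, and a learner can evaluate both. The examples for Theorem 4.1, Corollary 5.1 and Theorem 6.2 use large exposure ratios or, equivalently, long chains of forced moves. We have not minimized those ratios or measured their effect on real networks. We also leave open the worst-case deterministic cache size with a bounded number of actions per state.

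## Guide to the Appendices

Appendix A collects tools valid for both deterministic and stochastic transitions. Appendix B proves the gradient certificate. Appendix C proves the two exact formulas, and Appendices D and E give the remaining lower bounds.

## A Fits, Couplings and Limiting Programs

For a potential $h$ with $h(t)=0$, put $(Dh)_e=h(s_e)-\sum_vp_e(v)h(v)$. Then $f^\top Dh=zh(s)$ for every $f\in\mathcal F_z$. The first lemma follows the argument of CoRoute's Theorem G.1.

**Lemma A.1 (Optimality).** *$J_c$ has a unique minimizer $f$ on $\mathcal F_z$. It is the only positive member of $\mathcal F_z$ for which some potential $h$ satisfies*

$$\nabla J_c(f)_e=k_e\log\frac{f_e}{c_e}+\log\frac{f_e}{f_{s_e}}=-(Dh)_e\quad\text{for all }e.\tag{11}$$

*The values $Q(e)=\log(f_e/f_{s_e})+h(s_e)$ maximize $L$ and have $g=f$.*

*Proof.* The uniform policy gives a positive feasible flow. The first sum in (2) is strictly convex and grows superlinearly. The second is convex and at least $-\|f\|_1$ times the logarithm of the number of edges. Hence there is a unique minimizer.

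Suppose it has a zero coordinate, and move a fraction $\epsilon$ of the way to a positive flow. Each zero coordinate adds a positive multiple of $\epsilon\log\epsilon$ to the first sum, up to $O(\epsilon)$. The other terms of that sum change by $O(\epsilon)$. By convexity, the second sum increases by at most $O(\epsilon)$. The objective decreases for small $\epsilon$, a contradiction.

Equation (11) is now the Lagrange condition. The stated $Q$ has $V_Q=h$ and $r_Q(e)=-k_e\log(f_e/c_e)$, so $g=f$ and $\nabla L(Q)=0$. Finally, $L$ is concave because $V_Q$ is convex in $Q$ and each $\phi_e$ is concave and increasing. ∎

**Balancing and subdivision.** Given positive counts $c$, let $c'$ minimize $\sum_ek_eD_{\rm g}(c'_e\|c_e)$ over $\mathcal F_1$. By the same argument, $c'>0$ and $k_e\log(c'_e/c_e)=-(Dh)_e$ for some $h$. Thus $J_{c'}(f)-J_c(f)=f^\top Dh+\text{const}$, which is constant on each $\mathcal F_z$. Counts can therefore be balanced without changing any $P_z$.

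A deterministic edge of integer exposure $j$ can be replaced by $j$ consecutive unit-exposure edges with the same count. This preserves $J_c$, the path laws and $n$.

**Lemma A.2 (Coupling).** *Let $\pi,\pi'$ be terminating policies with the same origin law, and let $w_v$ be the expected number of visits to $v$ under $\pi$. Then*

$$\mathrm{TV}(P_\pi,P_{\pi'})\le\sum_vw_v\,\mathrm{TV}(\pi(\cdot\mid v),\pi'(\cdot\mid v)).$$

*In an acyclic module, the path laws of $f,f'\in\mathcal F_z$ are within total variation $\|f-f'\|_1/z$, whatever actions are taken at states of zero flow.*

*Proof.* While the two paths agree, couple their actions maximally and use the same transitions. Summing the probability of a first disagreement over times and states gives the first claim. For the second, use $w_v=f_v/z$ and

$$\sum_{e:s_e=v}|f_e-f_v\pi'(e)|\le\sum_{e:s_e=v}|f_e-f'_e|+|f_v-f'_v|\le2\sum_{e:s_e=v}|f_e-f'_e|.\qquad∎$$

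**Lemma A.3 (Realizing a linear program).** *In an acyclic module, divide the edges into metered edges with targets $\bar c_e>0$ and free edges with prices $a_e\ge0$. Let $Z$ be a finite set of throughputs. Suppose that for each $z\in Z$ the program*

$$\min\Big\{\sum_{e\text{ free}}a_ef_e:\ f\in\mathcal F_z,\ f_e=\bar c_e\text{ for metered }e\Big\}\tag{12}$$

*has a unique solution $\hat f(z)$. Then for every $\lambda>0$, there are integer exposures and balanced counts that make each $P_z$, $z\in Z$, arbitrarily close to the path law of $\hat f(z)$.*

*Proof.* Let $T$ be a positive integer. Give metered edges exposure $T^2$ and count $\bar c_e$. Give free edges exposure $1$ and count $e^{-\lambda Ta_e}$. Setting $a_e=0$ on metered edges, we have

$$J_c(f)=\frac{T^2}{\lambda}A(f)+Ta^\top f+U(f)+\text{const},\qquad A(f)=\sum_{e\text{ metered}}D_{\rm g}(f_e\|\bar c_e).$$

The function $U$ is continuous and independent of $T$. Since $\mathcal F_z$ is compact, $|U|\le C$ there for some $C$. Comparing $f(z)$ with $\hat f(z)$ gives

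$$\frac{T}{\lambda}A(f(z))+a^\top f(z)\le a^\top\hat f(z)+\frac{2C}T .$$

Both terms on the left are nonnegative. As $T\to\infty$, every limit point of $f(z)$ therefore has $A=0$ and solves (12). Hence $f(z)\to\hat f(z)$. Apply Lemma A.2, take $T$ large enough for all $z\in Z$, and balance the counts. ∎

## B Proof of the Gradient Certificate

Write $\xi=\nabla L(Q)$, with $g$ and $\bar g$ as in (4), and put $f_e=c_e\phi'_e(r_{Q^*}(e))$. Stationarity says that

$$f_e=\pi_{Q^*}(e)f_{s_e},\qquad f_v=b_v+\sum_{e:t_e=v}f_e .$$

These are the visit equations of a terminating policy, and they have a unique solution. Thus $f\ge0$, and $f_v$ is the quantity in the theorem.

At the goal, set $b_t=0$, $f_t=\sum_{e:t_e=t}f_e=B$ and $\bar g_t=\sum_{e:t_e=t}g_e$. Summing (4) over all edges gives

$$\bar g_t-f_t=\sum_e\xi_e.\tag{13}$$

Fix a threshold $\sigma\in\mathbb R$. For all edges and all states, including $t$, define

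$$\rho_e=e^{Q(e)-Q^*(e)-\sigma},\qquad\rho_v=e^{V_Q(v)-V_{Q^*}(v)-\sigma}.$$

The softmax formula gives

$$f_e\rho_e=\pi_Q(e)\,f_v\rho_v\qquad\text{when }s_e=v.\tag{14}$$

Define the truncated currents

$$\Phi_e(\rho)=\min(g_e,f_e\rho)-\min(f_e,f_e\rho),\qquad\Phi_v=\min(\bar g_v,f_v\rho_v)-\min(f_v,f_v\rho_v).$$

**Step 1: along an edge.** The function $\Phi_e$ is nondecreasing if $g_e>f_e$, nonincreasing if $g_e<f_e$, and zero if $g_e=f_e$. Moreover,

$$\log(\rho_e/\rho_{t_e})=r_Q(e)-r_{Q^*}(e).$$

Since $\phi'_e$ is nonincreasing, $g_e>f_e$ forces $\rho_e<\rho_{t_e}$, and $g_e<f_e$ forces $\rho_e>\rho_{t_e}$. In every case,

$$\Phi_e(\rho_e)\le\Phi_e(\rho_{t_e}).\tag{15}$$

**Step 2: into a state.** A sum of minima is at most the minimum of the sums. Therefore

$$\min(b_v,b_v\rho_v)+\sum_{e:t_e=v}\min(g_e,f_e\rho_v)\le\min(\bar g_v,f_v\rho_v).$$

With $f_e$ in place of $g_e$, the left side equals $\min(f_v,f_v\rho_v)$. Subtracting gives, for every state including $t$,

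$$\sum_{e:t_e=v}\Phi_e(\rho_v)\le\Phi_v.\tag{16}$$

**Step 3: out of a state.** If $s_e=v$, then $g_e\ge\pi_Q(e)\bar g_v-\xi_e^-$. By (14),

$$\min(g_e,f_e\rho_e)\ge\pi_Q(e)\min(\bar g_v,f_v\rho_v)-\xi_e^- .$$

Summing over the actions at $v\neq t$ yields

$$\sum_{e:s_e=v}\Phi_e(\rho_e)\ge\Phi_v+\Delta_v-\sum_{e:s_e=v}\xi_e^-,\tag{17}$$

where

$$\Delta_v=\min(f_v,f_v\rho_v)-\sum_{e:s_e=v}\min(f_e,f_e\rho_e).$$

By (14), the terms $f_e\rho_e$ sum to $f_v\rho_v$, so $\Delta_v\ge0$.

**Step 4: sum and choose the threshold.** Equations (15)–(17) give

$$\sum_{v\ne t}(\Phi_v+\Delta_v)-\|\xi^-\|_1\le\sum_e\Phi_e(\rho_e)\le\sum_{v\ne t}\Phi_v+\Phi_t .$$

By (13), $\Phi_t\le(\bar g_t-f_t)^+=(\|\xi^+\|_1-\|\xi^-\|_1)^+$. Hence, for every $\sigma$,

$$\sum_{v\ne t}\Delta_v\le\|\xi\|_\pm .$$

Given a state $v$, choose $\sigma$ so that $\rho_v=1$. Then (14) gives

$$\Delta_v=f_v\Big(1-\sum_{e:s_e=v}\min(\pi_{Q^*}(e),\pi_Q(e))\Big),$$

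which is the left side of (5). All other terms of the sum are nonnegative, so (5) follows. The policies agree outside the $n$ decision states, and Lemma A.2 gives (6). ∎

## C Proofs of the Exact Worst Cases

### C.1 Total variation

**Upper bound.** With $c'=c$, equation (7) gives $\|\xi\|_\pm=|z-z_0|$. Theorem 3.1 then gives $\mathrm{TV}(P_{z_0},P_z)\le n|z-z_0|/z$. Exchanging the throughputs gives the denominator $\max(z,z_0)$.

**Lower bound.** Assume $\delta=z-z_0>0$. For $n=1$, use two parallel edges, one free and one metered with target $z_0$. The laws of the solutions of (12) are at distance $\delta/z$, and Lemma A.3 applies.

For $n\ge2$, put $q=n-1$ and choose $0<\beta\le\delta$ with $q\beta<z_0$. Use internal states $u_1,\dots,u_q,v_1,\dots,v_q$, write $v_{q+1}=t$, and take these edges, with $1\le i\le q$:

| Edges | Type |
|---|---|
| $s\to u_i$ and $v_i\to t$ | metered, target $\beta$ |
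| $s\to t$ | metered, target $z_0-q\beta$ |
| $s\to v_1$, $u_i\to v_i$ and $u_i\to v_{i+1}$ | free, price $0$ |
| a second edge $s\to t$ | free, price $1$ |

The decision states are $s,u_1,\dots,u_q$, and every path has at most three edges.

Let $x$ be the flow on $s\to v_1$ in a feasible solution of (12) at throughput $z'$. Conservation at $v_1,u_1,v_2,\dots$ forces flow $\beta-x$ on every $u_i\to v_i$ and flow $x$ on every $u_i\to v_{i+1}$. The priced edge carries $z'-z_0-x$. The unique optimum is therefore $x=0$ at $z'=z_0$, and $x=\beta$ at $z'=z$.

The only path used by both solutions is the metered edge $s\to t$. Their total variation is

$$1-\frac{z_0-q\beta}{z}=\frac{\delta+q\beta}{z}.$$

As $\beta$ increases to $\min(\delta,z_0/q)$, this tends to $\min(n\delta/z,1)$. Lemma A.3 completes the proof, and subdivision gives unit exposures. ∎

Each limiting law gives positive probability to a path that the other excludes. By lower semicontinuity, both KL divergences tend to infinity along the approximating sequence. For $n=2$ the graph has four states, as claimed in Section 4.2.

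### C.2 KL divergence

Let $G(z)=J_c(f(z))$. At a positive flow,

$$y^\top\nabla^2J_c(f)\,y=\sum_e(1+k_e)\frac{y_e^2}{f_e}-\sum_{v\ne t}\frac{y_v^2}{f_v}.\tag{18}$$

By Cauchy–Schwarz, this is at least $\sum_ek_ey_e^2/f_e$. The implicit function theorem therefore makes $f(z)$ and $G(z)$ smooth.

By (11), $y^\top\nabla J_c(f(z))$ has the same value for every signed unit flow $y$. Taking $y=f'(z)$ identifies that value:

$$y^\top\nabla J_c(f(z))=G'(z).\tag{19}$$

Also, $J_c(f)=f^\top\nabla J_c(f)+\sum_ek_e(c_e-f_e)$. Hence $\sum_ek_ef_e(z)=zG'(z)-G(z)+\sum_ek_ec_e$, and

$$\frac{d}{dz}\sum_ek_ef_e(z)=zG''(z).\tag{20}$$

**Step 1: bound the curvature using simple paths.** Put $k_0=\min_ek_e$ and $\Lambda=(1+k_0)(H+1)$. Then $\Lambda$ is the largest value of $\sum_{e\in\tau}(1+k_e)$ over simple $s$–$t$ paths.

Decompose $f(z)$ into simple paths and cycles, and let $zy$ be the path part. Then $y$ is a convex combination of simple paths, with $0\le zy\le f(z)$ and $y_s=1$. For small $\epsilon$ of either sign, $G(z+\epsilon)\le J_c(f(z)+\epsilon y)$, with equality at $\epsilon=0$. Compare second derivatives, and keep only $v=s$ in the second sum of (18):

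$$G''(z)\le\frac1z\Big(\sum_e(1+k_e)y_e-1\Big)\le\frac{\Lambda-1}{z}.\tag{21}$$

**Step 2: bound KL by the curvature.** Let $w=f(z_0)/z_0$ and $K=\mathrm{KL}(P_{z_0}\|P_z)$. For an edge or nonterminal state $j$, put $x_j=\log(f_j(z)/f_j(z_0))$. The chain rule for KL and equation (19) with $y=w$ give, respectively,

$$K=\sum_vw_vx_v-\sum_ew_ex_e,\qquad K=\sum_ek_ew_ex_e-[G'(z)-G'(z_0)].$$

Add $k_0$ times the first identity to the second:

$$(1+k_0)K=\sum_e(k_e-k_0)w_ex_e+k_0\sum_vw_vx_v-[G'(z)-G'(z_0)].$$

The coefficients $k_e-k_0$ and $k_0$ are nonnegative. The inequality $x\le e^x-1$ gives $w_jx_j\le(f_j(z)-f_j(z_0))/z_0$. At $j=s$, its slack is exactly $\mathsf d(z/z_0)$. Using $\sum_vf_v=\sum_ef_e$ and then (20),

$$\begin{aligned}(1+k_0)K+k_0\,\mathsf d(z/z_0)&\le\frac1{z_0}\sum_ek_e[f_e(z)-f_e(z_0)]-[G'(z)-G'(z_0)]\\&=\int_{z_0}^z\Big(\frac u{z_0}-1\Big)G''(u)\,du .\end{aligned}$$

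The oriented integral gives $G''$ a nonnegative weight for either order of $z$ and $z_0$. By (21), it is at most $(\Lambda-1)\,\mathsf d(z/z_0)$. Since $\Lambda-1-k_0=(1+k_0)H$, this proves (9).

**Step 3: sharpness.** Take the path $s\to v_1\to\dots\to v_m\to t$ with counts $z_0$. Add a self-loop of count $M$ at each $v_i$, and give all edges unit exposure. These counts are balanced. By (11), each loop carries flow $z\mu$, where

$$z\mu=M(1+1/\mu)^\lambda .$$

Thus $\mu\ge M/z$, and $z\mu/M\to1$ as $M\to\infty$. The numbers of loop traversals are independent geometric variables of mean $\mu$. Writing $\mu_0$ for the mean at $z_0$,

$$\frac Km=\mu_0\log\frac{1+1/\mu}{1+1/\mu_0}+\log\frac{1+\mu}{1+\mu_0}\ \longrightarrow\ \frac z{z_0}-1-\log\frac z{z_0}.$$

Together with (9) and $H\le m$, this proves (10). ∎

## D Proof of the Cache Bounds

**Upper bound.** Theorem 4.1 implies $\mathrm{TV}(P_z,P_{z'})\le n|\log(z/z')|$. Cover $[0,\log R]$ by intervals of length $2\varepsilon/n$, and store the fit whose log-throughput is the midpoint of each.

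**Lower bound.** Let $q+1$ be the claimed lower bound. We may assume $q\ge1$. By the definition of $q$, we can choose $1<z_0<\dots<z_q<R$ with $(z_i/z_{i+1})^n<1-2\varepsilon$. Put $d_0=z_0$ and $d_j=z_j-z_{j-1}$ for $j\geq1$.

Consider a junction with parallel edges $0,\dots,q$. For an integer $T\ge2$, set

$$\ell_j=T^{2(q-j)+1},\qquad\theta_j=-T^{2(q-j)},$$

and define $c_j$ by $(1+k_j)\log d_j-k_j\log c_j=\theta_j$. By (11), for every real $\theta$, the vector

$$f_j=d_j\exp\frac{\theta-\theta_j}{1+k_j}$$

is optimal at throughput $\sum_jf_j$.

Take $\theta=\theta_i$. For $j\le i$, the exponent lies in $[0,\lambda/T]$. For $j>i$, it is at most $-(T^2-1)/(1+T/\lambda)$. As $T\to\infty$, the throughput tends to $z_i$, and the action law tends to $\nu_i(j)=d_j\mathbf 1\{j\le i\}/z_i$.

Put $n$ copies of this junction in series. The objective separates over the copies, so the limiting path laws are $\nu_i^{\otimes n}$. For $i<i'$, we have $\nu_{i'}^{\otimes n}=(z_i/z_{i'})^n\nu_i^{\otimes n}$ on the support of $\nu_i^{\otimes n}$. Their distance is therefore $1-(z_i/z_{i'})^n>2\varepsilon$.

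For large $T$, we obtain $q+1$ fits with throughputs in $[1,R]$ and pairwise distances above $2\varepsilon$. No stored law is within $\varepsilon$ of two of them. Balancing the counts preserves these fits. ∎

## E Proofs for Stochastic Modules

### E.1 Proof of Proposition 6.1

Use the edge $s\to v$ and two actions at $v$. The first is a self-loop. The second reaches $t$ with probability $1/W$ and otherwise returns to $v$. Give the three actions unit exposures and the balanced counts $(1,W,W)$.

Conservation forces flow $zW$ on the second action. Write $zW\mu$ for the loop flow. Equation (11) gives $z\mu=(1+1/\mu)^\lambda$, so $\mu$ is strictly decreasing in $z$ and independent of $W$. The KL divergence between the action laws at $z_0$ and $z$ is thus a constant $C>0$. Path KL equals $C$ times the expected number of visits to $v$ at $z_0$. That number is $W(1+\mu_0)=\bar\ell(z_0)-1$, which is unbounded in $W$. ∎

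### E.2 Proof of Theorem 6.2

**Step 1: the module.** Stage $i=1,\dots,2N$ has states $X_i,Y_i,C_i$. Set $X_{2N+1}=Y_{2N+1}=t$. The entry has a metered edge to $Y_1$ with target $1+\eta$, and a free edge to $X_1$ of price zero. Each stage has five actions:

| State | Successor | Type |
|---|---|---|
| $X_i$ | $C_i$ | free, price $0$ |
| $X_i$ ("spill") | $X_{i+1}$ | free, price $a_i$ |
| $Y_i$ | $Y_{i+1}$ | free, price $0$ |
| $Y_i$ ("draw") | $C_i$ with probability $p_i$, otherwise $X_{i+1}$ | free, price $0$ |
| $C_i$ | $Y_{i+1}$ | metered, target $\bar c_i$ |

The parameters are

$$(\bar c_i,p_i)=\Big(\eta,\ \frac{\eta^2}{1+\eta^2}\Big)\ \text{ for odd }i,\qquad(\bar c_i,p_i)=(1-\eta,\ 1-\eta)\ \text{ for even }i.$$

There are $6N+2$ states, of which $4N+1$ are decision states. Property 1 holds by construction.

**Step 2: the recursion.** Consider a feasible flow of (12). Let $x_i$ be its mass at $X_i$, and let $u_i$ and $d_i$ be its spill and draw flows. Every path visits exactly one of $X_i$ and $Y_i$, so $Y_i$ has mass $z-x_i$. The constraints are

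$$x_1=z-1-\eta,\qquad x_i-u_i+p_id_i=\bar c_i,\qquad x_{i+1}=u_i+(1-p_i)d_i,$$

together with $0\le u_i\le x_i$ and $0\le d_i\le z-x_i$. For $i=2N$, the third equation just defines $x_{2N+1}$.

Given $z$, the vector $u$ determines the flow affinely. Nonnegativity of $u_i$ and $d_i$ requires $u_i\ge(x_i-\bar c_i)^+$. Call the flow *greedy* if equality holds at every stage. Then

$$d_i=\frac{(\bar c_i-x_i)^+}{p_i},\qquad x_{i+1}=(x_i-\bar c_i)^++\frac{1-p_i}{p_i}(\bar c_i-x_i)^+ .\tag{22}$$

If $x_1\ge0$, the greedy flow is feasible whenever $x_i+d_i\le z$ for all $i$.

**Step 3: amplify and fold.** Define

$$S=[\eta-\eta^2,\eta],\qquad S_0=[0,\eta-\eta^2],\qquad S_1=[1-\eta^2,1].$$

At an odd stage with $x_i\in S$, equation (22) gives $x_{i+1}=(\eta-x_i)/\eta^2$. This maps $S$ onto $[0,1]$, and $x_i+d_i=\eta+x_{i+1}\le1+\eta$.

At an even stage, it gives

$$x_{i+1}=\eta-\frac{\eta x_i}{1-\eta}\ \text{ on }S_0,\qquad x_{i+1}=x_i-1+\eta\ \text{ on }S_1 .$$

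Each of $S_0$ and $S_1$ is mapped onto $S$, and in both cases $x_i+d_i\le1$.

Given $\omega\in\{0,1\}^N$, start from any $x_{2N+1}\in S$ and choose preimages backward. This produces $x_1\in S$ with $x_{2j}\in S_{\omega_j}$ and $x_{2j+1}\in S$ for every $j$. Set $z_\omega=1+\eta+x_1$. Since $z_\omega\ge1+\eta$, the greedy flow is feasible.

**Step 4: choose the prices.** At $z_\omega$, the feasible vectors $u$ form a polytope. The greedy vector is its lexicographic minimum, because each coordinate attains its lower bound given the earlier ones. It is therefore a vertex.

With $a_i=\Gamma^{2N-i}$ and $\Gamma$ large, this vertex is strictly cheaper than every other vertex. There are finitely many vertices and words, so one $\Gamma$ works for all $\omega$. The greedy flow is then the unique solution of (12) at each $z_\omega$.

**Step 5: separate the path laws.** Let $E_\omega$ be the event that the path visits $X_{2j}$ exactly for those $j$ with $\omega_j=1$. These events are disjoint.

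Under the greedy flow, $X_{2j}$ is visited with probability $x_{2j}/z_\omega$. This is at most $\eta$ if $\omega_j=0$. It is at least $(1-\eta^2)/(1+2\eta)\ge1-3\eta$ if $\omega_j=1$. By a union bound, $E_\omega$ has probability at least $1-3N\eta=1-3\delta/4$. Lemma A.3, with accuracy $\delta/4$, gives one choice of exposures and balanced counts for which $P_{z_\omega}(E_\omega)\ge1-\delta$ for all $\omega$.

All these throughputs lie in $[z_*,z_*+\eta^2]$, where $z_*=1+2\eta-\eta^2\ge1$. The objective (2) is jointly homogeneous in $(c,f)$. Dividing counts and throughputs by $z_*$ therefore preserves the path laws and moves every $z_\omega$ into $I$.

A law within $\varepsilon$ of $P_{z_\omega}$ gives $E_\omega$ probability at least $1-\delta-\varepsilon$. By disjointness, one law can do this for at most $1/(1-\delta-\varepsilon)$ words. This proves property 2.

**Step 6: remove the noise.** Sending each action to its likely successor leaves a deterministic module with $4N+1$ decision states. By Theorem 4.1, any two of its fits on $I$ are within total variation $(4N+1)\eta^2\le\delta$. This proves property 3. ∎
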